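# Selecting and Delivering Spectrum Contracts: Hardness of Approximation on Unit Disk Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hybrid spectrum market, a regulator sells spatially reusable spectrum through futures contracts and spot auctions. For users in the plane with a common interference range, each spot allocation can be approximated arbitrarily well in polynomial time. We show that the futures market cannot be, unless P = NP.

We first consider all-or-nothing contracts, even when they need only be delivered in expectation. It is NP-hard to guarantee any constant fraction above $1-1/(7e)\approx 0.947$ of the optimal welfare. Under the Exponential Time Hypothesis, the bound becomes $6/7$. If ranges may differ by an arbitrarily small amount, the two bounds become $1-1/(4e)$ and $3/4$.

We then consider contracts for one actual channel-slot each. We prove that, unless P = NP, coloring unit disk graphs has no asymptotic polynomial-time approximation scheme. Maximum $k$-colorable induced subgraph (with $k$ in the input) and sum coloring have no approximation scheme on these graphs either. All our hard instances lie in a square of constant size, where spot auctions can be solved exactly in polynomial time.

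We finally give a truthful approximation scheme for contract selection and spot allocation, measured against the optimum for a slightly larger interference range. It assumes a common range, delivery in expectation, contract users who value only quantity, and an explicitly listed spot distribution.

## 1. Introduction

### 1.1. Background and Motivations

Gao, Shou, Chen, and Huang (2016) introduced a hybrid market with spatial reuse, in which a spectrum regulator (SR) serves both contract users and spot users. They showed that shadow prices reduce the allocation over a whole period to one maximum weight independent set (MWIS) problem per time slot and channel. They regarded that problem as the main computational obstacle, and studied the welfare lost by approximating it.

Their analysis sets three issues aside. All-or-nothing (*hard*) contracts are handled by trying every subset of contracts. Demands are met in expectation, which excludes contracts for very few slots. The formation of the market, including the choice of contracts to sign, is left as future work.

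Geometry suggests that these issues should be manageable. Interference is local, so the plane can be cut into regions of constant size at an arbitrarily small loss. Within one region, only a constant number of users can transmit together, and MWIS can be solved exactly. One might therefore expect the whole market to admit a polynomial-time approximation scheme (PTAS).

### 1.2. Market Model and Problem Formulation

We use the protocol interference model of Gao et al. Users are points in the plane, and two users conflict if one lies within the range of the other. When all ranges are equal, the conflict graph is a *unit disk graph*. The SR chooses which contracts to honor and how to allocate its idle spectrum.

**Problem 1.** *Can the SR select and deliver contracts with nearly optimal welfare in polynomial time, when users lie in the plane?*

### 1.3. Solutions and Contributions

The answer is no, unless P = NP. We arrange a fixed number of tiny clusters of users so that they jam against one another. One user from every cluster can transmit together only if their small displacements agree exactly. The displacements encode an arbitrary combinatorial problem, and each disagreement wastes a constant fraction of a slot. Table 1 lists the results.

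**Table 1. Key results**

| Problem | Ranges | Result | Section |
|---|---|---|---|
| Selecting hard contracts | Common | NP-hard above $1-\frac1{7e}$; ETH-hard above $\frac67$ | 5 |
| Selecting hard contracts | Nearly equal | NP-hard above $1-\frac1{4e}$; ETH-hard above $\frac34$ | 5 |
| Delivering unit contracts (coloring) | Common | No asymptotic PTAS unless P = NP | 6 |
| Hybrid market with expected delivery and a guard margin | Common | Truthful PTAS | 7 |

The main contributions are as follows.

- *Hardness of contract selection.* The loss is an explicit constant. It occurs even if at most seven users can ever share a slot, so a better MWIS algorithm cannot remove it.
- *Hardness of channel assignment.* Coloring unit disk graphs remains hard to approximate when the number of colors is large. The earlier hardness results that we know leave a gap of only one color.
- *A truthful mechanism.* Under expected delivery, any fixed guard margin on the range restores an approximation scheme. Its running time cannot be polynomial in the inverse of the margin, unless P = NP.

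Section 2 reviews the literature. Sections 3 and 4 give the model and the problems. Sections 5 and 6 present the hardness results, and Section 7 presents the mechanism. Section 8 concludes. Proofs are in the Appendix.

## 2. Literature Review

### 2.1. Spectrum Markets with Spatial Reuse

Our market follows Gao et al. (2016). The closest algorithmic work is that of Hoefer and Kesselheim (2015). They study bidders who value only the number of channels received, and obtain constant-factor approximations on disk graphs. Hard contracts are valuations of this kind. Theorem 1 shows that a constant-factor loss is unavoidable.

### 2.2. Approximation on Unit Disk Graphs

The shifting method of Hochbaum and Maass (1985) gives a PTAS for independent set on unit disk graphs (Hunt et al. 1998). Fractional coloring also has a PTAS (Jansen 2003). For ordinary coloring, the long-standing ratio 3 (Peeters 1991) was recently improved to 2.0483 by da Fonseca and Dutta (2026).

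On the negative side, 3-colorability is NP-complete (Clark et al. 1990), and so is $k$-colorability for every fixed $k\ge3$ (Gräf et al. 1998). These results do not exclude an algorithm that uses one color more than the optimum. Replicating users does not turn them into an asymptotic gap, because it leads to the fractional problem. To our knowledge, Theorem 2 is the first result to exclude an asymptotic scheme.

### 2.3. Related Techniques

Encoding pairs of integers as small displacements of disks, and passing inequalities between neighboring clusters, is due to Marx (2005, 2007). His reductions seek one independent set among a growing number of clusters. Ours keep the clusters fixed and pack many independent sets into them. Forcing equality through a positive combination of contact inequalities is the stress argument of rigidity theory (Roth and Whiteley 1981).

The switch in Lemma 5 is in the style of the timetable reduction of Even et al. (1976). The mechanism in Section 7 combines known tools: shifting, the multi-unit range of Dobzinski and Nisan (2010), and the shadow prices of Gao et al.

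## 3. System Model

### 3.1. Spatial Spectrum Reuse

A *spectrum* is one channel in one time slot. The SR has $S$ idle spectrums. Each user $i$ has a public location $p_i\in\mathbb Q^2$ and a public rational range $r_i>0$.

**Definition 1 (Conflict).** Users $i$ and $j$ *conflict* if $|p_i-p_j|\le\max\{r_i,r_j\}$. A set of users is *independent* if no two of them conflict.

Each spectrum is given to an independent set.

### 3.2. Futures Market and Spot Market

**Assumption 1.** Contract users value only the amount of spectrum that they receive.

This is the case $\tau_n=1$ of Gao et al. Contract user $n$ has a private finite *menu* of pairs $(D,B)$, with demand $D>0$ and value $B\ge0$. The utility $U_n(d)$ of an amount $d$ is the largest $B$ among entries with $D\le d$, or zero if there is none. A *hard contract* is a menu with a single entry $(D_n,B_n)$.

**Assumption 2.** For each spectrum, the vector of nonnegative spot valuations is drawn from a known distribution. The distribution is given as a list of distinct scenarios $\theta$ with probabilities $f_\theta>0$.

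The hardness results use no spot users.

## 4. Problem Formulation

### 4.1. Problem Formulation under Expected Delivery

A *policy* assigns a distribution over independent sets to every scenario. Contract user $n$ receives $d_n=S\cdot\Pr[n\text{ is served}]$. The welfare is
$$W=\sum_nU_n(d_n)+S\cdot\mathbb E[\text{total valuation of the spot users served}].$$
We write $\mathrm{OPT}$ for the largest welfare, and $\mathrm{OPT}(\rho)$ when all users have range $\rho$.

### 4.2. Problem Formulation under Actual Delivery

Without spot users, a *schedule* is a list of $S$ independent sets, and $d_n$ is the number of sets that contain $n$. Every schedule defines a policy with the same welfare.

When every user demands one spectrum, three classical problems arise:

- Minimizing the number of spectrums that serve everyone is *coloring*. Its optimum is $\chi$.
- Maximizing the number of users served by $k$ spectrums is *maximum $k$-colorable induced subgraph*.
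- Minimizing the sum over users of the index of the spectrum that serves them is *sum coloring*.

### 4.3. Known Hardness Results

We use three published results.

**Fact 1** (Feige 1998; for equal set sizes, see also Feige et al. 2004). *Fix $\varepsilon>0$. Given $k$ and a family of subsets of an $S$-element set, each of size $S/k$, it is NP-hard to distinguish two cases: some $k$ subsets partition the set, or every $k$ subsets cover at most $(1-1/e+\varepsilon)S$ elements.*

**Fact 2** (Manurangsi 2017). *Fix $\varepsilon>0$ and assume the Exponential Time Hypothesis (ETH). Given a graph and $k\ge2$, no polynomial-time algorithm distinguishes two cases: the graph has a $k$-clique, or every $k$ vertices span at most $\varepsilon\binom k2$ edges.*

**Fact 3** (Petrank 1994). *There are constants $\gamma\in(0,1)$ and $\Delta$ with the following property. Consider three-dimensional matching on three classes of $q$ elements, with each element in at most $\Delta$ triples. It is NP-hard to distinguish two cases: there are $q$ disjoint triples, or there are at most $(1-\gamma)q$ disjoint triples.*

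## 5. Selecting Hard Contracts

### 5.1. Frames

**Definition 2 (Frame).** A *frame* is a finite set of *sites* $s\in\mathbb R^2$ with base ranges $\rho_s>0$, such that $|s-t|\ge\max\{\rho_s,\rho_t\}$ for all distinct sites. A pair with equality is a *contact*. We write $n_{st}$ for the unit vector from $s$ to $t$.

A user at site $s$ has a *displacement* $\delta\in\mathbb R^2$ and an *increment* $\iota\in\mathbb R$. Given a small scale $\mu>0$, the user has location $s+\mu\delta$ and range $\rho_s+\mu(\iota-\frac12)$.

We use two kinds of frames. In the first, all base ranges are 1 and all increments are 0. In the second, the two sites of every contact have different base ranges.

**Definition 3 (Gap).** The *gap* of two users at the sites of a contact $st$ is
$$g=(\delta_t-\delta_s)\cdot n_{st}-\iota^*.$$
Here $\iota^*$ is the increment of the user with the larger base range, and $\iota^*=0$ in a frame of the first kind.

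**Lemma 1 (Linearization).** *For each frame of either kind, the following holds for every sufficiently small constant $c_0>0$. Suppose that $L\ge1$ bounds every $|\delta|$ and $|\iota|$, and let $\mu=c_0/L^2$. Then:*

1. *Users at the same site conflict.*
2. *Users at different sites that are not in contact do not conflict.*
3. *Users across a contact conflict if $g\le-1$, and do not conflict if $g\ge0$.*

*These statements remain true if every location and range is changed by at most $\mu/20$.*

Below, displacements and increments are linear in polynomially bounded integer labels. Hence $1/\mu$ is polynomially bounded, and all data can be rounded to rationals with logarithmically many bits. In a frame of the first kind, we take $\mu$ rational and rescale the common range $1-\mu/2$ to 1.

Call a set of users *full* if it has exactly one user at every site.

**Lemma 2 (Two-Label Frames).** *There is a frame with $m=7$ sites whose users have a common range. For every $\kappa>0$, there is also a frame with $m=4$ sites whose users have ranges in $[1,1+\kappa]$. Both have the following properties.*

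1. *Two sites are hubs, whose users carry a pair of integer labels $(x,z)$.*
2. *Every other site is an $X$-site, whose users carry a label $x$, or a $Z$-site, whose users carry a label $z$. Both types occur.*
3. *A full set is independent if and only if all its $x$-labels agree and all its $z$-labels agree.*

Intuitively, the hubs are joined by two paths and one direct contact. Along the paths, $x$ and $z$ cannot decrease. Across the direct contact, a positive combination of them cannot increase.

### 5.2. The Reduction

Let $H=(X,Z,E)$ be a bipartite graph whose vertices are numbered consecutively. Give each vertex $w$ a positive integer demand $D_w$. We build a market with $S$ spectrums on either frame:

- Every $X$-site has one user for each $x\in X$, with demand $D_x$.
- Every $Z$-site has one user for each $z\in Z$, with demand $D_z$.
- Every hub has one user for each edge $(x,z)\in E$, with demand 1.

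Each user holds a hard contract whose value equals its demand.

**Lemma 3 (Welfare).** *In this market, $\mathrm{OPT}\le mS$. Moreover:*

1. *If some set of $S$ edges gives every vertex $w$ degree $0$ or $D_w$, then some schedule has welfare $mS$.*
2. *For every policy, there are sets $X'\subseteq X$ and $Z'\subseteq Z$, each of total demand at most $S$, such that*
$$W\le(m-1)S+\sum_{z\in Z'}\min\{D_z,\deg_{X'}(z)\},\tag{1}$$
*where $\deg_{X'}(z)$ is the number of neighbors of $z$ in $X'$.*

Thus the SR can always hope for $m-1$ transmissions per spectrum. To obtain the last one, it must choose contracts whose labels fit together in $H$.

**Theorem 1 (Hardness of Contract Selection).** *Fix $\varepsilon,\kappa>0$. Let $m=7$ if all users must have range 1, and let $m=4$ if ranges may vary in $[1,1+\kappa]$. Consider markets of hard contracts under either expected or actual delivery.*

1. *It is NP-hard to distinguish optimal welfare $mS$ from optimal welfare at most $(m-1/e+\varepsilon)S$.*
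2. *Under ETH, no polynomial-time algorithm distinguishes optimal welfare $mS$ from optimal welfare at most $(m-1+\varepsilon)S$.*

*This holds even if all users lie in a $3\times3$ square, every independent set has at most $m$ users, and $S$ and the numbers $B_n=D_n$ are polynomially bounded integers.*

The all-or-nothing form is essential under expected delivery. With soft utilities proportional to $\min\{d_n,D_n\}$, the same instances are linear programs over polynomially many independent sets.

## 6. Delivering Unit Contracts

For a demand of one actual spectrum, hard and soft contracts coincide. We now show that this case is also hard. The construction uses three labels.

**Lemma 4 (Three-Label Frame).** *There is a frame of the first kind with 66 sites in $[0,10]^2$ and the following properties.*

1. *Each of the label pairs $(x,y)$, $(y,z)$ and $(x,z)$ is carried by the users of two sites. Users at every other site carry one of the labels $x,y,z$.*
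2. *A full set is independent if and only if it agrees on each of the three labels.*

Full independent sets will be the entries of a timetable.

**Definition 4 (Timetable).** An instance is a bipartite graph $(X,Z,E)$ in which every vertex has a *list*. This is a multiset of colors from $\{0,1,2\}$ whose size is the degree of the vertex. A *timetable* colors some of the edges so that, at each vertex, no color is used more often than it occurs in the list.

**Lemma 5 (Timetable Gap).** *There is a constant $\beta\in(0,1)$ such that, for instances with $N$ edges, it is NP-hard to distinguish two cases: some timetable colors all edges, or every timetable colors at most $(1-\beta)N$ edges.*

**Theorem 2 (Hardness of Channel Assignment).** *There is an absolute constant $c>0$ with the following property. Given $66N$ users of range 1 in an $11\times11$ square, each demanding one spectrum, it is NP-hard to distinguish the following cases.*

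- *Yes: the users can be partitioned into $N$ independent sets of size 66. Here $\chi=N$, and the optimal sum coloring has value $33N(N+1)$.*
- *No: all three of the following hold.*
  1. *$\chi\ge(1+c)N$.*
  2. *Any $N$ spectrums serve at most $(1-c)\,66N$ users.*
  3. *Every sum coloring has value at least $(1+c)\,33N(N+1)$.*

The number $N$ grows with the instance. Hence, unless P = NP, no polynomial-time algorithm colors unit disk graphs with $(1+c/2)\chi+o(\chi)$ colors, even when it is given the locations. The other two problems have no PTAS under the same assumption.

## 7. A Truthful Mechanism with a Guard Margin

The hard instances depend on distances very close to the interference range. We now compete against a planner who must keep simultaneous users more than $1+\eta$ apart. Throughout this section, all users have range 1 and delivery is in expectation. Fix rational $\varepsilon,\eta\in(0,1)$, and let $k=\lceil3/\varepsilon\rceil$ and $h=\lceil3/\eta\rceil$.

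### 7.1. Off-line Policy

*Shift* $j\in\{0,\dots,k-1\}$ discards every user who has a coordinate whose floor is $j$ modulo $k$. The remaining users lie in square *blocks* of side $k-1$, and users in different blocks do not conflict. Divide each block into half-open square *cells* of side $1/h$.

A *pattern* is a set of cells of one block at pairwise distances greater than 1, each marked *futures* or *spot*. Let $F(\pi)$ be the futures cells of pattern $\pi$. Let $w_\theta(\pi)$ be the sum, over its spot cells, of the highest spot valuation in the cell (zero if there is none).

For a vector $y\ge0$ indexed by the cells of a block, define
$$\Phi(y)=\max\Big\{\sum_{\theta,\pi}f_\theta a_{\theta\pi}w_\theta(\pi):\ a\ge0,\ \ \sum_\pi a_{\theta\pi}=1\ \ \forall\theta,\ \ \sum_\theta\sum_{\pi:\,Q\in F(\pi)}f_\theta a_{\theta\pi}=y_Q\ \ \forall Q\Big\},\tag{2}$$
with $\Phi(y)=-\infty$ if the program is infeasible. This is the best spot welfare per spectrum when each cell $Q$ reserves a share $y_Q$ for contracts.

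Let $\nu$ be the number of contract users. A delivery vector $d\ge0$ is *regular* if the following holds in each cell. All but at most $k$ users receive amounts $d_n=j_nb$, for a common real $b\ge0$ and integers $0\le j_n\le\nu^2$. Write $y(d)_Q=\sum_{n\in Q}d_n/S$.

### 7.2. VCG Mechanism

**Mechanism 1.**

1. Collect the menus. Choose a shift and a regular vector $d$, zero on discarded users, that maximize
$$\sum_nU_n(d_n)+S\sum_{\text{blocks}}\Phi(y(d)).\tag{3}$$
Charge contract users the Vickrey–Clarke–Groves (VCG) payments for this objective.
2. In each block, compute an optimal solution $a$ of (2). Compute shadow prices $\lambda_Q$ such that $a_{\theta\pi}>0$ only if $\pi$ maximizes
$$w_\theta(\pi)+\sum_{Q\in F(\pi)}\lambda_Q.\tag{4}$$
3. For each spectrum, collect spot bids and choose in every block a pattern that maximizes (4) at those bids. If the bids form a listed scenario $\theta$, draw the pattern from $a_\theta$.
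4. In each chosen spot cell, serve a highest bidder at the VCG payment for (4). In each chosen futures cell $Q$ with $y(d)_Q>0$, serve one user, choosing $n$ with probability $d_n/(S\,y(d)_Q)$.

**Theorem 3 (Approximation with a Guard Margin).** *Under Assumptions 1 and 2, Mechanism 1 runs in time $I^{O(1/(\varepsilon^3\eta^2))}$ off-line and per spectrum, where $I$ is the input size. It never serves conflicting users together. Moreover:*

1. *Truthful bidding is a dominant strategy in each spot auction.*
2. *Given truthful spot bids, each contract user receives exactly $d_n$ in expectation. Reporting the true menu is then optimal, whatever menus the others report.*
3. *With truthful reports, the welfare is at least $(1-\varepsilon)\mathrm{OPT}(1+\eta)$.*

For most values of the range, the margin costs almost nothing. In the worst case, however, it cannot be made small cheaply.

**Corollary 1 (Role of the Margin).**

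1. *Fix $\varepsilon$ and an instance. For all common ranges $\rho\in[1,2]$ outside a set of measure at most $\varepsilon$, Mechanism 1, rescaled to range $\rho$ and run with $\eta=\varepsilon^2/10$, has welfare at least $(1-2\varepsilon)\mathrm{OPT}(\rho)$.*
2. *Fix $\varepsilon<1/(7e)$. Unless P = NP, no algorithm computes a policy for range 1 with welfare at least $(1-\varepsilon)\mathrm{OPT}(1+\eta)$ in time polynomial in $I$ and $1/\eta$.*

## 8. Conclusion

A hybrid spectrum market can be hard to approximate even when each of its auctions is easy. Selecting hard contracts loses a constant fraction of welfare, and delivering unit contracts requires a constant fraction of extra spectrum, unless P = NP. Under expected delivery and a common range, a fixed guard margin restores a truthful approximation scheme.

We do not claim that the constants in Theorem 1 are tight, and the constant in Theorem 2 is very small. The exact thresholds remain open. The mechanism also takes the division of users between the two markets as given.

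## Appendix

### A.1. Proof for Lemma 1

Implicit constants depend only on the frame. Locations and ranges differ from their base values by $O(\mu L)=O(c_0)$. For small $c_0$, statements 1 and 2 therefore hold with constant slack. In a frame of the second kind, the user with the larger base range also keeps the larger range.

Across a contact $st$, the distance between two users is
$$|s-t|+\mu(\delta_t-\delta_s)\cdot n_{st}+O(\mu^2L^2).$$
The larger of their ranges is $|s-t|+\mu(\iota^*-\frac12)$. The distance minus this range is thus $\mu\,(g+\frac12+O(c_0))$.

Choose $c_0$ so that the error term has absolute value at most $1/4$. The difference is then at least $\mu/4$ if $g\ge0$, and at most $-\mu/4$ if $g\le-1$. The permitted changes alter it by at most $3\mu/20<\mu/4$. ∎

### A.2. Proof for Lemma 2

*Seven sites.* The hubs are $u=(0,0)$ and $v=(1,0)$. The $X$-sites $a_1,a_2,a_3$ complete a regular pentagon $u\,a_1a_2a_3\,v$ above the segment $uv$. The $Z$-sites are $b_1=(0,-1)$ and $b_2=(1,-1)$. All base ranges are 1.

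The contacts are $uv$ and the edges of the paths $u\,a_1a_2a_3\,v$ and $u\,b_1b_2\,v$. All other distances are at least $\sqrt2$. Direct both paths from $u$ to $v$.

At an interior site of a path, let $n$ and $n'$ be the unit directions of the incoming and outgoing edges. Give a user with label $\ell$ the displacement
$$\delta=\ell\,\frac{n+n'}{1+n\cdot n'},\qquad\text{so that}\qquad\delta\cdot n=\delta\cdot n'=\ell.\tag{5}$$

Let $\sigma_1=1/\cos72^\circ$ and $\sigma_2=\tan72^\circ$. Both exceed 1. Give hub users with labels $(x,z)$ the displacements
$$\delta_u=(-\sigma_1x-\sigma_2z,\,-z),\qquad\delta_v=(-\sigma_1x-\sigma_2z,\,z).$$

The upper path leaves $u$ in direction $(-\cos72^\circ,\sin72^\circ)$ and enters $v$ in direction $(-\cos72^\circ,-\sin72^\circ)$. The components of $\delta_u$ and $\delta_v$ in these respective directions both equal $x$. The lower path leaves $u$ in direction $(0,-1)$ and enters $v$ in direction $(0,1)$. The corresponding components both equal $z$.

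Hence the gap on each path edge is the relevant label at its head minus that at its tail. The gap on $uv$ is
$$-\sigma_1(x_v-x_u)-\sigma_2(z_v-z_u).\tag{6}$$

If all labels agree, every gap is 0, and the full set is independent by Lemma 1. Conversely, take a full independent set. Labels are integers, so Lemma 1 shows that they do not decrease along either path. If they increased anywhere, (6) would be at most $-1$, and the hub users would conflict. Thus all labels agree.

*Four sites.* We may assume $\kappa\le1/10$. Take hubs $u,v$, an $X$-site $a$ and a $Z$-site $b$, with base ranges
$$\rho_u=1+\tfrac{3\kappa}4,\qquad\rho_v=1+\tfrac\kappa2,\qquad\rho_a=\rho_b=1+\tfrac\kappa4.$$
Place $v,a,b$ at distance $\rho_u$ from $u$. Place $a$ and $b$ at distance $\rho_v$ from $v$, on opposite sides of the line $uv$. Then $|a-b|>3/2$, and the other five pairs are contacts.

A user at $a$ has $\iota=0$, $\delta\cdot n_{ua}=x$ and $\delta\cdot n_{va}=-x$. Users at $b$ are defined in the same way with $z$. For hub users, solve
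$$\begin{aligned}
\text{at }u:&\quad\delta\cdot n_{ua}+\iota=x,&&\delta\cdot n_{ub}+\iota=z,&&\delta\cdot n_{uv}+\iota=-x-z;\\
\text{at }v:&\quad\delta\cdot n_{va}+\iota=-x,&&\delta\cdot n_{vb}+\iota=-z,&&\delta\cdot n_{uv}=-x-z.
\end{aligned}$$

The systems at $a$ and $b$ are nonsingular because these sites are off the line $uv$. The system at $u$ is nonsingular because three distinct points of a circle are not collinear. The system at $v$ is nonsingular because $n_{va}-n_{vb}$ is nonzero and perpendicular to $n_{uv}$.

The gaps on $ua,av,ub,bv$ are $x_a-x_u$, $x_v-x_a$, $z_b-z_u$ and $z_v-z_b$. The gap on $uv$ is (6) with $\sigma_1=\sigma_2=1$. The preceding argument therefore applies. For small $c_0$, all ranges lie in $[1,1+\kappa]$. ∎

### A.3. Proof for Lemma 3

Users at one site conflict, so each site receives a total amount of at most $S$. Values equal demands, so $\mathrm{OPT}\le mS$.

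For statement 1, use one spectrum for each chosen edge $(x,z)$, and give it to the full set with these labels. This set is independent by Lemma 2. Every user who is served receives exactly the demanded amount, so the welfare is $mS$.

For statement 2, take any policy. Remove from its independent sets all users with $d_n<D_n$. Keep each other user, whenever selected, with probability $D_n/d_n$. Welfare is unchanged, and every user now receives either nothing or exactly $D_n$. If $J$ is the resulting random independent set, then
$$W=S\cdot\mathbb E|J|\le(m-1)S+S\cdot\Pr[J\text{ is full}].$$

Fix one $X$-site and one $Z$-site. Let $X'$ and $Z'$ be the labels of the users served there. Each of these sets has total demand at most $S$.

By Lemma 2, a full $J$ has common labels $(x,z)\in E\cap(X'\times Z')$. Let $t_{xz}$ be $S$ times the probability of this full set. The hub user receives at most 1, so $t_{xz}\le1$. The user $z$ receives at most $D_z$, so $\sum_xt_{xz}\le D_z$. Summing over $z\in Z'$ gives (1). ∎

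### A.4. Proof for Theorem 1

For statement 1, take an instance from Fact 1. Let $X$ be the subsets, $Z$ the elements, and $E$ the incidence relation. Set $D_x=S/k$ and $D_z=1$.

If $k$ subsets partition the elements, their $S$ incidences satisfy Lemma 3(1). In the other case, $|X'|\le k$, and the sum in (1) is at most the number of elements covered by $X'$. Hence $W\le(m-1/e+\varepsilon)S$.

For statement 2, take a graph from Fact 2, with $\varepsilon/6$ in place of $\varepsilon$. Let $X$ and $Z$ be copies of its vertex set, and let $E$ contain all ordered adjacent pairs. Set every $D_w=k-1$ and $S=k(k-1)$.

The ordered pairs of a $k$-clique satisfy Lemma 3(1). In the other case, $|X'|,|Z'|\le k$, so the underlying vertices lie in a set of size between $k$ and $2k$. Averaging over its $k$-subsets shows that this set has edge density at most $\varepsilon/6$. The sum in (1) is therefore at most
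$$\tfrac\varepsilon6\cdot2k(2k-1)\le\varepsilon k(k-1)=\varepsilon S,$$
where we used $k\ge2$.

In both reductions, welfare $mS$ is attained by a schedule, while the upper bound holds for every policy. The result thus holds under both forms of delivery. The remaining restrictions are immediate from the constructions. ∎

### A.5. Proof for Lemma 4

Let $\Gamma_x,\Gamma_y,\Gamma_z$ be the boundaries of $[0,6]^2$, $[2,8]^2$ and $[4,10]^2$, directed counterclockwise. The sites are their integer points, with base range 1.

The loops $\Gamma_x$ and $\Gamma_y$ meet at $(2,6)$ and $(6,2)$. The loops $\Gamma_y$ and $\Gamma_z$ meet at $(4,8)$ and $(8,4)$. The loops $\Gamma_x$ and $\Gamma_z$ meet at $(4,6)$ and $(6,4)$. Each meeting is a perpendicular crossing away from all corners. There are $3\cdot24-6=66$ sites.

No site has two odd coordinates. Thus any contact joins a site with one odd coordinate to a site with none, and it runs in the direction of the odd coordinate. The first site lies inside a side of a loop that runs in this direction. Hence the contacts are exactly the pairs of consecutive sites on the loops.

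A user carries one label for each loop through its site. Its displacement is the sum of the vectors (5) for these loops. At a crossing, each of the two vectors is perpendicular to the other loop, so it does not affect that loop's gaps.

Every gap is therefore the loop's label at the head minus its label at the tail. By Lemma 1, a full set is independent if and only if labels do not decrease along any loop. Since the loops are closed, this means that each label is constant on its loop. ∎

### A.6. Proof for Lemma 5

Take an instance from Fact 3 with triple set $\mathcal T$. We may assume that every element lies in some triple, since otherwise there is no perfect matching. Thus $q\le|\mathcal T|\le\Delta q$.

Put all elements, and one extra vertex $*$, in $Z$. For each triple $(e_1,e_2,e_3)$, set $e_4=*$. Add new vertices $p_1,\dots,p_4$ to $X$ and $c_1,\dots,c_4$ to $Z$. Join $p_j$ to $c_{j-1}$, $c_j$ and $e_j$, with indices modulo 4. The graph has $N=12|\mathcal T|$ edges.

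Write $[j]$ for $j$ modulo 2. The lists are as follows.

- Vertex $p_j$ has list $\{0,1,2\}$.
- Vertex $c_j$ has list $\{[j],2\}$.
- An element of class $j$ has one copy of $[j]$, and all its other entries are $[j+1]$.
- Vertex $*$ has $q$ copies of 0 and $|\mathcal T|-q$ copies of 1.

Suppose that all twelve edges of a triple are colored. No edge $p_je_j$ can have color 2. The edges of color 2 therefore form a perfect matching of the eight-cycle on the $p_j$ and $c_j$. This leaves two states.

- *On:* each $p_jc_j$ has color 2, each $p_jc_{j-1}$ has color $[j-1]$, and each $p_je_j$ has color $[j]$.
- *Off:* each $p_jc_{j-1}$ has color 2, each $p_jc_j$ has color $[j]$, and each $p_je_j$ has color $[j+1]$.

If there is a perfect matching, turn its triples on and all others off. This colors every edge and respects every list.

Conversely, suppose that a timetable leaves $t$ edges uncolored. At least $|\mathcal T|-t$ triples are completely colored. The list of $*$ allows at most $|\mathcal T|-q$ of them to be off, so at least $q-t$ are on. The lists of the elements force these triples to be disjoint.

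In the second case of Fact 3, it follows that $t\ge\gamma q\ge\gamma N/(12\Delta)$. Take $\beta=\gamma/(12\Delta)$. ∎

### A.7. Proof for Theorem 2

Take an instance from Lemma 5 and number its vertices consecutively. The labels $x$ and $z$ denote vertices, and $y$ denotes a color. Populate the frame of Lemma 4 as follows.

- An $(x,z)$-site has one user for each edge.
- An $(x,y)$-site has one user for each entry of each list in $X$.
- A $(y,z)$-site has one user for each entry of each list in $Z$.
- A site with only $x$, or only $z$, has one user for each edge, labeled by the corresponding endpoint.
- A site with only $y$ has one user for each entry of each list in $X$, labeled by its color.

Every site has $N$ users, and they conflict pairwise. After rescaling, all users lie in an $11\times11$ square.

Suppose that a timetable colors all edges. It uses each list entry exactly once. Each edge, together with the two entries that it uses, then determines a full set with consistent labels. These $N$ sets are independent and partition the users. Since each site is a clique of size $N$, the values $\chi=N$ and $33N(N+1)$ are optimal.

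Now suppose that every timetable colors at most $(1-\beta)N$ edges. By Lemma 4, disjoint full independent sets assign colors to distinct edges using distinct list entries. They therefore form a timetable, so there are at most $(1-\beta)N$ of them.

Count each served user in just one spectrum, so that the independent sets are disjoint. A set that is not full has at most 65 users. Hence any $t$ spectrums serve at most
$$65t+\min\{t,(1-\beta)N\}\tag{7}$$
users.

Taking $t=\chi$ gives $\chi\ge(1+\beta/65)N$. Taking $t=N$ shows that $N$ spectrums serve at most $(1-\beta/66)\,66N$ users.

The value of a sum coloring is the sum, over $t\ge0$, of the number of users not served by the first $t$ spectrums. By (7), it is at least
$$\sum_{t=0}^N\Big(66(N-t)+\max\{0,\,t-(1-\beta)N\}\Big)\ge33N(N+1)+\frac{\beta^2N^2}2.$$
Since $33N(N+1)\le66N^2$, all three statements hold with $c=\beta^2/132$. ∎

### A.8. Proof for Theorem 3

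Deleting a futures cell from a pattern gives a pattern with the same spot value. Hence $\Phi$ is nonincreasing in each coordinate.

*Computation.* We show that (3) can be maximized exactly. Fix a regular vector and a cell. Lower each of the at most $k$ exceptional amounts to zero or to the menu demand that attains its utility.

For every other user with positive utility, let $D_n\le j_nb$ be a demand that attains this utility. Lower $b$ to the largest of the ratios $D_n/j_n$, or to zero if there are no such users. These changes preserve all utilities and do not increase $y(d)$.

It therefore suffices to enumerate three things in each cell:

- the exceptional users and their menu entries;
- a value of $b$ that is zero or of the form $D/j$, with $D$ a menu demand and $1\le j\le\nu^2$;
- the total $\sum_nj_n\le\nu^3$.

There are $I^{O(k)}$ choices. For each choice, a knapsack dynamic program finds the best integers $j_n$.

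A block has at most $(kh)^2$ cells, so there are $I^{O(k^3h^2)}$ combinations per block. A pattern has $O(k^2)$ cells, so program (2) has $(kh)^{O(k^2)}$ variables per scenario. For each shift, the nonempty blocks are optimized separately. The shadow prices in step 2 exist by linear programming duality. This gives the stated running time.

*Feasibility.* The mechanism serves at most one user per chosen cell. Chosen cells of one block are more than 1 apart, and users in different blocks do not conflict.

*Incentives.* In each spot auction, the outcome maximizes the sum of the winning bids plus a term independent of the bids, over a fixed set of outcomes. VCG payments therefore make truthful bidding dominant, however ties are broken.

With truthful spot bids, cell $Q$ is marked futures with probability $y(d)_Q$. User $n$ then receives $d_n$ in expectation. Step 1 maximizes (3) exactly, over a set that does not depend on the menus. Its VCG payments therefore make the true menu optimal.

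*Welfare.* Take an optimal policy for range $1+\eta$. Each user is discarded by at most two of the $k$ shifts. Some shift therefore retains at least a fraction $1-2/k$ of the welfare. Let $d$ be the retained delivery vector.

Cells have diameter less than $\eta/2$. Users more than $1+\eta$ apart thus lie in distinct cells more than 1 apart. In each block, the retained policy consequently defines a feasible solution of (2) at $y(d)$, with at least the same spot welfare.

It remains to make $d$ regular. In each cell, keep the amounts of the $k$ users with the highest utilities. If other users remain, let $R$ be their total amount. Set the largest of their amounts to zero. This frees at least $R/\nu$ and loses at most a fraction $1/k$ of the cell's contract utility.

If $R>0$, round the remaining amounts up to multiples of $b=R/\nu^2$. This uses at most $R/\nu$, and each multiplier is at most $\nu^2$. The new vector is regular, and no coordinate of $y(d)$ has increased. The maximum of (3) is therefore at least
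$$(1-1/k)(1-2/k)\,\mathrm{OPT}(1+\eta)\ge(1-\varepsilon)\,\mathrm{OPT}(1+\eta).$$
With truthful reports, the welfare of the mechanism equals this maximum. ∎

### A.9. Proof for Corollary 1

For statement 1, tile the plane by half-open squares of side $1/2$. Group the tiles into 64 classes by their two indices modulo 8. A set that is independent at range 1 has at most one user per tile. Its restriction to one class is therefore independent at range 3. Welfare is additive over users, so $\mathrm{OPT}(1)\le64\,\mathrm{OPT}(3)$.

We may assume $\mathrm{OPT}(1)>0$. The function $\varphi=\ln\mathrm{OPT}$ is nonincreasing and falls by at most $\ln64$ on $[1,3]$. Hence
$$\int_1^2\big(\varphi(\rho)-\varphi(\rho+2\eta)\big)\,d\rho\le2\eta\ln64<\varepsilon^2.$$
Outside a set of measure at most $\varepsilon$, the integrand is at most $\varepsilon$. For such $\rho$,
$$\mathrm{OPT}(\rho(1+\eta))\ge\mathrm{OPT}(\rho+2\eta)\ge(1-\varepsilon)\,\mathrm{OPT}(\rho).$$
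Theorem 3 now gives the claim.

For statement 2, use the common-range instances of Theorem 1(1), and let $\eta=\mu/20$. Then $1/\eta$ is polynomially bounded. By the last sentence of Lemma 1, the schedule of welfare $mS=7S$ in the first case remains feasible at range $1+\eta$.

The algorithm would thus return welfare at least $(1-\varepsilon)\,7S$ in the first case. In the second case, its welfare is at most $(7-1/e+\varepsilon')S$, where the constant $\varepsilon'>0$ can be chosen smaller than $1/e-7\varepsilon$. It would therefore distinguish the two cases in polynomial time. ∎
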